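\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newcommand{\myParagraph}[1]{\smallskip\noindent{\bf #1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Xb}{X^{\mathrm{base}}}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{Inexact Spectral Deflation for the Polar Factor:\\ Gap-Free Guarantees with an Optimal Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

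\begin{document}
\maketitle

\begin{abstract}
Spectral deflation removes the dominant part of a matrix before a polynomial filter approximates its polar factor. Sun, Kang, and Yang proved that this lowers the Newton--Schulz error when the removed singular triplets are exact. We extend their theorem to triplets computed from an arbitrary subspace, and replace its exponent by a larger one of the optimal order. Clipping the estimated singular values is a small \emph{multiplicative} perturbation of clipping the exact ones. It therefore lifts the small singular values and nearly preserves the polar factor, with no dependence on spectral gaps or on the smallest singular value. With a Gaussian sketch of width $b$, the polar factor moves by at most $\varepsilon$ after $(2+o(1))\log(1/\varepsilon)/\log(b\log(1/\varepsilon))$ passes over the matrix, whatever its dimension and condition number. We prove that this count, including the constant $2$, is optimal among all adaptive randomized deflation methods.
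\end{abstract}

\section{Introduction}

The Muon optimizer \citep{jordan} needs the polar factor of many matrices at each training step, and can afford only a few matrix products for each. For $M\in\R^{n\times m}$ with compact SVD $U\Sigma V^\top$ and singular values $\sigma_1\ge\dots\ge\sigma_q>0$, the model computation is
\[
\Xb=\frac{M}{\norm M_F},\qquad \mathcal N_d^{\circ L}(\Xb)\approx\polar(M):=UV^\top,
\]
where $\mathcal N_d$ is the Newton--Schulz map of degree $2d+1$ \citep{bjorck}. Write $\err_L(X):=\norm{\polar(M)-\mathcal N_d^{\circ L}(X)}_2$ for the error from an initialization $X$. For $\Xb$ this error is determined by the \emph{spectral floor} $\ell:=\sigma_q/\norm M_F$.

\myParagraph{Exact deflation}
\citet{sun} raise the floor by splitting $M=U_k\Sigma_kV_k^\top+R_k$ after $k<q$ singular triplets and starting from $X^{\mathrm{def}}_\gamma=\gamma^{-1}U_kV_k^\top+R_k/\norm{R_k}_F$, with $\gamma\ge1$. Put $\alpha_k:=\norm M_F/\norm{R_k}_F$. Their Theorem~1 states that the new floor is $\varphi_k:=\min(\alpha_k\ell,\gamma^{-1})$ and that, if $\gamma^{-1}>\ell$,
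\begin{equation}
\frac{\err_L(X^{\mathrm{def}}_\gamma)}{\err_L(\Xb)}\le\left(\frac{1-\varphi_k^2}{1-\ell^2}\right)^{(d+1)^L}.
\label{eq:old}
\end{equation}

\myParagraph{The cost of estimation}
In practice the triplets come from a randomized SVD. Appendix~D of \citet{sun} treats the resulting initialization as $X^{\mathrm{def}}_\gamma+\Delta$. This gives the floor $\varphi_k-\norm\Delta_2$, and bounds the change in the polar factor by $2\norm\Delta_F/(2\varphi_k-\norm\Delta_2)$. Both estimates need $\Delta$ to be smaller than the floor, which is tiny for the matrices that motivate deflation. The bounds given there on the estimated subspaces also need a gap at the cutoff. We therefore ask:
\begin{center}
\emph{Does deflation work from a sketch when there is no gap and the floor is arbitrarily small,\\ and how many passes over the matrix does it need?}
\end{center}

\myParagraph{Clipped deflation}
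Let $P$ be the orthogonal projector onto any subspace of $\R^n$, and let $PM=\sum_js_j\hat u_j\hat v_j^\top$ be a compact SVD. For a level $\theta>0$ we use the initialization
\begin{equation}
X=\frac1{\gamma\theta}\Bigl(M-\sum_j(s_j-\theta)_+\,\hat u_j\hat v_j^\top\Bigr).
\label{eq:clip}
\end{equation}
Each estimated singular value above $\theta$ is lowered to $\theta$. Directions near the cutoff are the hardest to estimate, and \eqref{eq:clip} barely changes them.

\myParagraph{Contributions}
(i) We prove a version of \eqref{eq:old} for \eqref{eq:clip} with an arbitrary subspace (Theorem~\ref{thm:main}). Estimation costs a relative loss in the floor and an additive error term, and neither involves a gap or the floor. An analogous bound holds for the unmodified algorithm of \citet{sun} and contains their theorem as a special case (Proposition~\ref{prop:padded}).
(ii) We enlarge the exponent $(d+1)^L$ by a factor that is unbounded for small floors, and show that the new exponent has the optimal order (Proposition~\ref{prop:exponent}).
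(iii) We determine how small the additive term can be after $T$ passes of width $b$. A block Krylov sketch makes it $(bT)^{-(1/2+o(1))T}$ (Theorem~\ref{thm:upper}), and no adaptive method does better (Theorem~\ref{thm:lower}). The same sketch supports a floor of order $\min(\sqrt b\,\alpha_k\ell,1)$ (Corollary~\ref{cor:alg}).

\myParagraph{Organization}
\S\ref{sec:deflation} gives the deterministic results and \S\ref{sec:passes} counts passes. Appendix~\ref{app:related} discusses earlier work, and Appendices~\ref{app:exponent}--\ref{app:lower} contain the proofs. Arithmetic is exact throughout.

\section{Inexact Spectral Deflation}
\label{sec:deflation}

\myParagraph{Notation}
The singular vectors of $M$ are $u_i,v_i$. We write $\sigma(X)$ for the set of nonzero singular values, $\norm\cdot_*$ for the nuclear norm, and
\[
\bias(X):=\norm{\polar(X)-\polar(M)}_F.
\]
An odd polynomial acts on a matrix through its singular values. The polynomial of $\mathcal N_d$ is $p_d(x)=x\sum_{j=0}^d4^{-j}\binom{2j}{j}(1-x^2)^j$. We set $a:=p_d'(0)$ and $f_L:=p_d^{\circ L}$. The symbol $\asymp_d$ means equality up to positive factors depending only on $d$.

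\subsection{The Missed Head}

We measure the quality of a subspace by
\begin{equation}
\eta(P,\theta)^2:=\sum_{i=1}^q\Bigl(\frac{\sigma_i^2}{\theta^2}-1\Bigr)_+\norm{(I-P)u_i}^2.
\label{eq:eta}
\end{equation}
This quantity is nonincreasing in $\theta$. It ignores every singular value below $\theta$, and its weights tend to zero at the cutoff.

It would not be enough to show that $X$ lies within $\eta$ of its exact counterpart. The matrices $\operatorname{diag}(1,\ell)$ and $\operatorname{diag}(1,-\ell)$ are at distance $2\ell$, yet their polar factors are at distance $2$. We show more: $X$ equals its exact counterpart multiplied on the left by $I+F$, with $\norm F_F\le\sqrt2\,\eta$ (Lemma~\ref{lem:mult}). Such a factor changes small and large singular values by the same relative amount at most.

\subsection{Clipped Polar Factor}

Algorithm~\ref{alg:main} takes the subspace from a block Krylov sketch. It sets the level from the estimated residual norm
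\[
\hat\rho:=\Bigl(\norm M_F^2-\sum_{j\le k}s_j^2\Bigr)^{1/2}.
\]
A \emph{pass} is a product of $M$ or $M^\top$ with at most $b$ vectors. If $Q$ is built block by block, then $Q$ and $Q^\top M$ together take $2J+2$ passes.

\begin{algorithm}[h]
\caption{\textsc{Clipped Polar Factor}}
\label{alg:main}
\begin{algorithmic}[1]
\Require $M$; rank $k$; width $b$; depth $J$; gain $\kappa\ge1$; padding $\gamma\ge1$; odd polynomial filter $g$
\State Draw a standard Gaussian $\Omega\in\R^{m\times b}$
\State $Q\gets$ orthonormal basis of the range of $[M\Omega,\ (MM^\top)M\Omega,\ \dots,\ (MM^\top)^JM\Omega]$
\State Obtain the triplets $(s_j,\hat u_j,\hat v_j)$ of $QQ^\top M$ from an SVD of $Q^\top M$
\State Form $X$ by \eqref{eq:clip} with $\theta=\hat\rho/\kappa$
\State \Return $g(X)$
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}

The exponent that replaces $(d+1)^L$ is
\begin{equation}
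\Gamma_L(x):=\frac{(1-x^2)f_L(x)f_L'(x)}{x\,(1-f_L(x)^2)}\quad(0<x<1),\qquad\Gamma_L(1):=(d+1)^L.
\label{eq:gamma}
\end{equation}

\begin{theorem}[Inexact deflation raises the spectral floor]
\label{thm:main}
Let $M\ne0$, let $P$ be any orthogonal projector, and let $\theta>0$. Suppose that $\eta:=\eta(P,\theta)\le1/4$ and $\gamma\ge1+\eta$. Then the matrix $X$ of \eqref{eq:clip} has the row space of $M$, and
\begin{equation}
\sigma(X)\subset[\varphi,1],\quad\text{where }\ \varphi:=\frac{1-\sqrt2\,\eta}{\gamma}\min\Bigl(\frac{\sigma_q}{\theta},1\Bigr),\qquad\bias(X)\le3\eta.
\label{eq:floor}
\end{equation}
Hence $\norm{\polar(M)-g(X)}_2\le\max_{[\varphi,1]}|1-g|+3\eta$ for every odd polynomial $g$. If $\varphi>\ell$, then for all $d\ge1$ and $L\ge0$,
\begin{equation}
\err_L(X)^2\le\left(\frac{1-\varphi^2}{1-\ell^2}\right)^{2\Gamma_L(\varphi)}\err_L(\Xb)^2+2\bias(X)^2.
\label{eq:ratio}
\end{equation}
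\end{theorem}

Appendix~\ref{app:main} gives the proof. A subspace of fixed accuracy thus keeps a fixed fraction of the lift, however small $\sigma_q$ is. The statement for general $g$ covers Muon's tuned polynomial and Polar Express. For $P=U_kU_k^\top$, $\theta=\norm{R_k}_F$, and $\gamma=1$, we have $\eta=0$ and $\varphi=\alpha_k\ell$.

\myParagraph{The padded initialization}
The algorithm of \citet{sun} satisfies a similar bound, in terms of a residual that one more pass reveals.

\begin{proposition}[Padding with estimated triplets]
\label{prop:padded}
Let $1\le k<q$ and $\gamma\ge1$. Let $(\widehat U,S,\widehat V)$ collect the $k$ leading triplets of $PM$, with $s_k>0$. Put
\[
\widehat R=M-\widehat US\widehat V^\top,\qquad \widehat X=\gamma^{-1}\widehat U\widehat V^\top+\widehat R/\hat\rho,\qquad E=\widehat R\widehat V,\qquad\zeta=\gamma\norm E_F/\hat\rho,
\]
noting that $\hat\rho=\norm{\widehat R}_F$. Then $\bias(\widehat X)\le\sqrt2\,(\norm{ES^{-1}}_F+\zeta)$ and
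\[
\sigma(\widehat X)\subset\Bigl[\hat\varphi,\ (1+\zeta)\max\bigl(\norm{\widehat R}_2/\hat\rho,\gamma^{-1}\bigr)\Bigr],\qquad\hat\varphi:=\frac{\min(\sigma_q/\hat\rho,\gamma^{-1})}{1+\zeta}.
\]
If $\norm{\widehat X}_2\le1$ and $\hat\varphi>\ell$, then \eqref{eq:ratio} holds for $\widehat X$ and $\hat\varphi$.
\end{proposition}

Exact triplets give $E=0$, $\widehat X=X^{\mathrm{def}}_\gamma$, and $\hat\varphi=\varphi_k$. We then obtain \eqref{eq:old}, under its original hypotheses, with the exponent $\Gamma_L(\varphi_k)$.

\myParagraph{The exponent}
For exact deflation the error ratio equals $(1-f_L(\varphi_k))/(1-f_L(\ell))$. The next result bounds it from both sides.

\begin{proposition}[The exponent has the optimal order]
\label{prop:exponent}
Let $\xi_d:=2-\log(d+1)/\log a$. Then $\xi_d>0$. For $0<y\le1$ and $L\ge0$,
\[
\Gamma_L(y)\ge(d+1)^L,\qquad\Gamma_L(y)\asymp_d(d+1)^L\min(a^L,1/y)^{\xi_d},
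\]
and the inequality is strict if $y<1$ and $L\ge1$. There is a constant $C_d$ such that, for $0<x<y\le1$,
\begin{equation}
\frac12\left(\frac{1-y^2}{1-x^2}\right)^{C_d\Gamma_L(y)}\le\frac{1-f_L(y)}{1-f_L(x)}\le\left(\frac{1-y^2}{1-x^2}\right)^{\Gamma_L(y)}.
\label{eq:scalar}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:exponent}. For the degree-five map, $a=15/8$ and $\xi_2\approx0.252$.

\begin{example}
Take the spectrum $(10,1,0.5,0.2,0.1)$ of \citet[Example~1]{sun}, with $k=1$, $\gamma=1$, $d=2$, and $L=5$. The exponent rises from $243$ to about $451$. The bound on the error ratio falls from $0.157$ to $0.032$, and the true ratio is $0.015$.
\end{example}

\section{The Number of Passes}
\label{sec:passes}

\subsection{Gaussian Sketches}

Let $P_{\mathrm{Kry}}=QQ^\top$ be the projector of Algorithm~\ref{alg:main}. Let $P_{\mathrm{pow}}$ project onto the range of $(MM^\top)^JM\Omega$, which is the subspace used by \citet{sun}.

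\begin{theorem}[A sketch captures the head]
\label{thm:upper}
Let $1\le k<q$, $\rho\ge\norm{R_k}_F$, $\kappa\ge1$, and $J\ge1$. Let $b\ge\max(4k,8\kappa^2)$ be a multiple of $4$. Then
\[
\E\,\eta(P_{\mathrm{pow}},\rho/\kappa)^2\le8\kappa^2\Bigl(\frac{4\kappa^2}{b}\Bigr)^{2J},\qquad
\E\,\eta(P_{\mathrm{Kry}},\rho/\kappa)^2\le8\kappa^2\Bigl(\frac{8\kappa^2}{bJ}\Bigr)^{2J}.
\]
For both projectors, $\hat\rho\ge\norm{R_k}_F$ and $\E\hat\rho^2\le\bigl(1+\frac{k}{b-k-1}\bigr)\norm{R_k}_F^2$.
\end{theorem}

Appendix~\ref{app:upper} proves the theorem and the following consequence.

\begin{corollary}[Guarantee for Algorithm~\ref{alg:main}]
\label{cor:alg}
Let $k,\kappa,b,J$ be as above, $0<\varepsilon\le3/4$, and $0<\delta<1$. Take $\gamma=1+\varepsilon/3$ and suppose that $9\kappa\,(8\kappa^2/(bJ))^J\le\varepsilon\sqrt\delta$. With probability at least $1-\delta-k/b$, the hypotheses of Theorem~\ref{thm:main} hold and
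\[
\varphi\ge(1-\varepsilon)\min\Bigl(\frac\kappa2\,\alpha_k\ell,\ 1\Bigr),\qquad\bias(X)\le\varepsilon.
\]
\end{corollary}

The condition on $J$ does not involve $M$. The gain $\kappa$ can be as large as $\sqrt{b/8}$. It comes from dividing by a scale below $\norm{R_k}_F$, and the corollary shows that this is safe without a separate estimate of the spectral norm.

\subsection{A Matching Lower Bound}

A \emph{$T$-pass method} makes $T$ passes of width $b$, chosen adaptively and possibly at random. It then outputs a correction $Z$, which may be any measurable function of its observations and its random seed. In particular, $Z$ need not have low rank or consist of singular triplets. We fix the scale by promising $\norm{R_k}_F\le1$. The method must make $M-Z$ small while keeping the polar factor.

\begin{theorem}[Every method has a bias]
\label{thm:lower}
Let $T\ge1$ and $b\ge\kappa^2\ge1$. There is a random symmetric matrix $M$ of order $100(bT+1)$ with the following property. For every $T$-pass method, with probability at least $1-e^{-bT}$, we have $\norm{R_1}_F\le1$ and
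\[
\norm{M-Z}_2>\frac2\kappa\qquad\text{or}\qquad\norm{\polar(M-Z)-\polar(M)}_2\ge\Bigl(\frac{\kappa}{5000\sqrt{bT}}\Bigr)^{T+1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. As $L\to\infty$, the baseline error tends to zero, while the deflated iterates tend to $\polar(M-Z)$. So no method that achieves this norm reduction in a bounded number of passes can satisfy \eqref{eq:old} for all $M$ and $L$. An additive term as in \eqref{eq:ratio} is necessary.

\begin{corollary}[Optimal number of passes]
\label{cor:passes}
Fix $\kappa\ge1$, and let $b\ge\max(4k,8\kappa^2)$ be a multiple of $4$. Let $T^*$ be the least $T$ for which some $T$-pass method achieves $\norm{M-Z}_2\le2/\kappa$ and $\bias(M-Z)\le\varepsilon$ with probability at least $3/4$, for every $M$ of any size with $0<\norm{R_k}_F\le1$. Then
\[
T^*=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\bigl(b\log(1/\varepsilon)\bigr)}
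\]
as the fraction tends to infinity, uniformly in $b$ and $k$. Clipped deflation with $P_{\mathrm{Kry}}$ and $\theta=1/\kappa$ attains this count.
\end{corollary}

\begin{proof}
Let $\Lambda=\log(1/\varepsilon)$ and $T=\lfloor c\Lambda/\log(b\Lambda)\rfloor$ for a constant $c>0$. Then $\log(bT)=(1+o(1))\log(b\Lambda)$. Take $J=\lfloor T/2\rfloor-1$. Theorem~\ref{thm:upper} and Markov's inequality give $\eta\le e^{-(c/2+o(1))\Lambda}$ with probability at least $3/4$. By Theorem~\ref{thm:main} with $\gamma=2$, clipping eventually succeeds if $c>2$. The bound in Theorem~\ref{thm:lower} is also $e^{-(c/2+o(1))\Lambda}$, and on the event of that theorem $M$ is nonsingular (Appendix~\ref{app:lower}). So every method eventually fails if $c<2$.
\end{proof}

\section{Conclusion}

The guarantee for spectral deflation needs neither exact singular triplets nor a gap. A sketch preserves the raised floor in the relative sense. Its effect on the polar factor is controlled by the width and depth of the sketch alone, at the best possible rate. These results are theoretical, and we have run no training experiments. The constants are not optimized, and the lower bound concerns the worst case over dimensions. Rounding errors and the PSD projection of \citet{sun} are not treated here.

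\appendix

\section{Related Work}
\label{app:related}

\paragraph{Deflation and polar-factor computation.}
The closest work is \citet{sun}. Deflation before a fixed filter, the padding, the spectral floor, and the identity \eqref{eq:omega} below are taken from there. A bound with exponent $(d+1)^L$ also appears in \citet{kim}. It is well known that Newton--Schulz has a linear phase followed by a superlinear one, and Proposition~\ref{prop:exponent} carries this into the error ratio. \citet{amsel} and \citet{grishina} optimize the polynomials, and \citet{topollai} adapt them to an estimated spectrum. Theorem~\ref{thm:main} applies to all of these filters. \citet{choudhury} give gap-free alignment bounds for a sketched polar approximation of low rank, whereas our target is the full polar factor.

\paragraph{Thresholding and relative perturbation.}
The matrix subtracted in \eqref{eq:clip} is the singular value soft threshold \citep{cai} of $PM$. \citet{oh} compute this matrix from a sketch and prove additive error bounds. Our additive estimate is a standard strong-convexity comparison. The step that matters for the polar factor is its conversion to a multiplicative estimate. That multiplicative perturbations move the polar factor by an amount independent of the singular values is due to \citet{li}. Lemma~\ref{lem:li} is a one-sided form of that result, with a proof that covers deficient rank.

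\paragraph{Sketches and query lower bounds.}
Splitting a Gaussian sketch into independent head and tail parts follows \citet{hmt}. \citet{saibaba} and \citet{wang} bound subspace angles, and \citet{musco} give gap-free low-rank approximation bounds for block Krylov iteration. \citet{yuan} prove superlinear convergence of singular value estimates under spectral decay. Lemma~\ref{lem:krylov} is a block analogue of the arithmetic--geometric mean argument of \citet{winther}, and it yields a uniform rate in the product $bJ$. Adaptive lower bounds for eigenvectors and low-rank recovery appear in \citet{ser}, \citet{bakshi}, and \citet{kacham}. We take the spiked Gaussian model and the conditioning argument from the first of these. Our spike is known to the method, and we bound the accuracy it can reach in the polar factor.

\section{Proof of Proposition~\ref{prop:exponent}}
\label{app:exponent}

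We use Lemma~3 of \citet{sun}. It states that $p_d$ is a nondecreasing map of $[0,1]$ into itself and that
\begin{equation}
1-p_d(x)^2=(1-x^2)^{d+1}\omega_d(1-x^2),
\label{eq:omega}
\end{equation}
where $\omega_d$ is a polynomial of degree $d$ with positive coefficients and $\omega_d(1)=1$. All claims are immediate for $y=1$, so let $y<1$.

\emph{Step 1: a concave change of variable.}
In the variable $\tau(x)=-\log(1-x^2)$, the map $p_d$ becomes
\[
\Phi(\tau)=(d+1)\tau-\log\omega_d(e^{-\tau}).
\]
The logarithm of a positive sum of exponentials is convex, so $\Phi$ is concave. Also $\Phi(0)=0$ and $\Phi'>d+1$ on $[0,\infty)$. Since $\tau(x)\sim x^2$ at zero, $\Phi'(0)=a^2$. Hence $a^2>d+1$ and $\xi_d>0$.

The iterate $\Phi_L:=\Phi^{\circ L}$ is increasing and concave. Differentiating $\Phi_L(\tau(y))=\tau(f_L(y))$ gives $\Gamma_L(y)=\Phi_L'(\tau(y))$. This equals $1$ for $L=0$ and exceeds $(d+1)^L$ for $L\ge1$. By concavity and $\Phi_L(0)=0$,
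\begin{equation}
\Gamma_L(y)\le\frac{\Phi_L(\tau(y))-\Phi_L(\tau(x))}{\tau(y)-\tau(x)}\le\frac{\Phi_L(\tau(y))}{\tau(y)}.
\label{eq:secant}
\end{equation}

\emph{Step 2: the order of both ends.}
Put $\tau_t=\Phi_t(\tau(y))$. The two ends of \eqref{eq:secant} are $\prod_{t<L}\Phi'(\tau_t)$ and $\prod_{t<L}\Phi(\tau_t)/\tau_t$. Both $\Phi'(\tau)$ and $\Phi(\tau)/\tau$ lie in $[d+1,a^2]$. Both equal $a^2e^{O_d(\tau)}$ for $\tau\le1$, by smoothness. Both equal $(d+1)e^{O_d(1/\tau)}$ for $\tau\ge1$, because $\omega_d(0)>0$.

Let $t_*$ be the first $t\ge0$ with $\tau_t\ge1$. Since $\tau_{t+1}\ge2\tau_t$, we have $\sum_{t<t_*}\tau_t\le2$ and $\sum_{t\ge t_*}1/\tau_t\le2$. So both products are
\[
\asymp_d a^{2\min(L,t_*)}(d+1)^{(L-t_*)_+}=(d+1)^L\min(a^L,a^{t_*})^{\xi_d}.
\]
If $t_*\ge1$, then $1\le\tau_{t_*}\le a^2$. The second product at $L=t_*$ then gives $a^{2t_*}\asymp_d1/\tau_0\asymp y^{-2}$. If $t_*=0$, then $y^2\ge1-1/e$, and again $a^{t_*}\asymp1/y$. This gives the order of $\Gamma_L(y)$, and shows that the right end of \eqref{eq:secant} is at most $C_d\Gamma_L(y)$.

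\emph{Step 3: the ratio.}
We have
\[
\frac{1-f_L(y)}{1-f_L(x)}=\frac{1+f_L(x)}{1+f_L(y)}\;e^{-[\Phi_L(\tau(y))-\Phi_L(\tau(x))]}.
\]
The first factor lies in $[1/2,1]$, so \eqref{eq:secant} implies \eqref{eq:scalar}. \qed

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:padded}}
\label{app:main}

Three lemmas are needed. The first writes the estimation error as a factor close to the identity. The second converts such a factor into a bound on the bias. The third combines the bias and the floor into a bound on the filter error.

\begin{lemma}[Clipping is multiplicatively stable]
\label{lem:mult}
Let $Z^\star=\sum_i(\sigma_i-\theta)_+u_iv_i^\top$ and $Z=\sum_j(s_j-\theta)_+\hat u_j\hat v_j^\top$. Put $Y^\star=M-Z^\star$, $Y=M-Z$, and $\eta=\eta(P,\theta)$. Then $\norm{Y-Y^\star}_F\le\theta\eta$. Moreover, $Y=(I+F)Y^\star$ with $I+F$ invertible and $\norm F_F\le\sqrt2\,\eta$.
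\end{lemma}

\begin{proof}
\emph{Step 1: the additive estimate.}
For any matrix $B$, soft thresholding its singular values at $\theta$ gives the minimizer of $\frac12\norm{B-N}_F^2+\theta\norm N_*$ over $N$ \citep[Theorem~2.1]{cai}. Thus $Z^\star$ minimizes the $1$-strongly convex function $\Psi(N)=\frac12\norm{M-N}_F^2+\theta\norm N_*$. On the subspace $\{N:PN=N\}$, replacing $M$ by $PM$ changes $\Psi$ by a constant. As $PZ=Z$, the matrix $Z$ minimizes $\Psi$ on that subspace.

Put $\Delta=Y-Y^\star=Z^\star-Z$. Using $\norm{PZ^\star}_*\le\norm{Z^\star}_*$ and $M-PZ^\star=Y^\star+(I-P)Z^\star$, we get
\begin{align*}
\norm\Delta_F^2&\le2\bigl(\Psi(Z)-\Psi(Z^\star)\bigr)\le2\bigl(\Psi(PZ^\star)-\Psi(Z^\star)\bigr)\le2\langle Y^\star,(I-P)Z^\star\rangle+\norm{(I-P)Z^\star}_F^2\\
&=\sum_{\sigma_i>\theta}\bigl(2\theta(\sigma_i-\theta)+(\sigma_i-\theta)^2\bigr)\norm{(I-P)u_i}^2=\theta^2\eta^2.
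\end{align*}

\emph{Step 2: the multiplicative estimate.}
Define the positive definite matrices
\[
W^\star=I-\sum_i(1-\theta/\sigma_i)_+u_iu_i^\top,\qquad W=I-\sum_j(1-\theta/s_j)_+\hat u_j\hat u_j^\top.
\]
Clearly $Y^\star=W^\star M$. Since $P\hat u_j=\hat u_j$, we have $\hat u_j^\top M=s_j\hat v_j^\top$, and so $Y=WM$. Set $I+F=W(W^\star)^{-1}$. Then $\Delta=FY^\star$.

Complete the $u_i$ to an orthonormal basis of $\R^n$, with $\sigma_i=0$ for $i>q$. If $\sigma_i>\theta$, then $Y^\star v_i=\theta u_i$, so $Fu_i=\Delta v_i/\theta$. If $\sigma_i\le\theta$, then $W^\star u_i=u_i$ and $(Z^\star)^\top u_i=0$, so
\[
\norm{Fu_i}^2=\sum_j\frac{(s_j-\theta)_+^2}{s_j^2}(\hat u_j^\top u_i)^2\le\frac{\norm{Z^\top u_i}^2}{\theta^2}=\frac{\norm{\Delta^\top u_i}^2}{\theta^2}.
\]
Each of the two groups of indices contributes at most $\norm\Delta_F^2/\theta^2\le\eta^2$ to $\norm F_F^2$.
\end{proof}

\begin{lemma}[Relative perturbation, after \citealp{li}]
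\label{lem:li}
Let $\widetilde B=(I+F)B$ with $I+F$ invertible, and put $F'=I-(I+F)^{-1}$. Then $\norm{\polar(\widetilde B)-\polar(B)}_F^2\le\norm F_F^2+\norm{F'}_F^2$.
\end{lemma}

\begin{proof}
In this proof, $B=U\Sigma V^\top$ and $\widetilde B=\widetilde U\widetilde\Sigma\widetilde V^\top$ are compact SVDs. The row spaces agree, so $D=\widetilde V^\top V$ is orthogonal. Put $C=\widetilde U^\top U$. From $\widetilde B-B=FB=F'\widetilde B$ we obtain
\[
\widetilde\Sigma D-C\Sigma=(\widetilde U^\top FU)\Sigma,\qquad\widetilde\Sigma C-D\Sigma=\widetilde\Sigma(\widetilde U^\top F'^\top U).
\]
The difference of the left sides is $\widetilde\Sigma(D-C)+(D-C)\Sigma$. Hence each entry of $D-C$ is a convex combination of the corresponding entries of $\widetilde U^\top FU$ and $-\widetilde U^\top F'^\top U$. It follows that $\norm{D-C}_F^2\le\norm{\widetilde U^\top FU}_F^2+\norm{F'}_F^2$.

The columns of $(I+F)U$ lie in the range of $\widetilde U$, so
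\[
(\polar(\widetilde B)-\polar(B))V=\widetilde UD-U=\widetilde U(D-C)+(I-\widetilde U\widetilde U^\top)FU.
\]
The two terms are orthogonal, and adding their squared norms proves the claim.
\end{proof}

\begin{lemma}[Filtering a biased initialization]
\label{lem:filter}
If $X$ has the row space of $M$ and $\sigma(X)\subset[\varphi,1]$ with $\varphi>\ell$, then \eqref{eq:ratio} holds.
\end{lemma}

\begin{proof}
We work on the common row space, where $O=\polar(M)$ and $\widetilde O=\polar(X)$ are isometries. Put $\beta=\bias(X)$ and $r=1-f_L(\varphi)$. Then $\mathcal N_d^{\circ L}(X)=\widetilde OG$, where $G=(1-r)I+H$ and $0\preceq H\preceq rI$. For a unit vector $x$,
\[
\norm{Ox-\widetilde OGx}^2=\norm{(I-G)x}^2+2\langle(\widetilde O-O)x,\widetilde OGx\rangle.
\]
Since $H^2\preceq rH$, the first term is at most $r^2-\norm{Hx}^2$. Since $2\langle(\widetilde O-O)x,\widetilde Ox\rangle=\norm{(\widetilde O-O)x}^2$, the second is at most $\beta^2+2\beta\norm{Hx}$. The sum is at most $r^2+2\beta^2$. Finally $\err_L(\Xb)=1-f_L(\ell)$, and \eqref{eq:scalar} bounds $r/\err_L(\Xb)$.
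\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the notation of Lemma~\ref{lem:mult}, $X=Y/(\gamma\theta)$. The matrix $Y^\star$ has singular values $\min(\sigma_i,\theta)$ and shares its row space and polar factor with $M$. By the lemma, $Y$ has the same row space, and
\[
\norm Y_2\le(1+\eta)\theta,\qquad\sigma_i(Y)\ge(1-\sqrt2\,\eta)\min(\sigma_i,\theta)\quad(i\le q).
\]
This proves $\sigma(X)\subset[\varphi,1]$. Next, $\norm{F'}_F\le\norm F_F/(1-\sqrt2/4)$, so Lemma~\ref{lem:li} gives
\[
\bias(X)^2\le2\eta^2\bigl(1+(1-\sqrt2/4)^{-2}\bigr)\le7\eta^2.
\]
The bound for general $g$ follows from the triangle inequality, and \eqref{eq:ratio} follows from Lemma~\ref{lem:filter}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:padded}]
Let $B=M(I-\widehat V\widehat V^\top)=\widehat R(I-\widehat V\widehat V^\top)$, so that $\widehat R=E\widehat V^\top+B$ and $B\widehat V=0$. From $\widehat U^\top M=S\widehat V^\top$ we get $\widehat U^\top B=0$ and $\widehat U^\top E=0$. Therefore
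\[
M_0=\widehat US\widehat V^\top+B\qquad\text{and}\qquad X_0=\gamma^{-1}\widehat U\widehat V^\top+B/\hat\rho
\]
have the same row space and the same polar factor. Moreover,
\[
M=(I+ES^{-1}\widehat U^\top)M_0,\qquad\widehat X=(I+\gamma\hat\rho^{-1}E\widehat U^\top)X_0.
\]
Both factors have the form $I+F$ with $F^2=0$. Thus $(I+F)^{-1}=I-F$ and $F'=F$, and two applications of Lemma~\ref{lem:li} bound the bias.

The columns of $\widehat V$ lie in the row space of $M$. Hence $B$ is the restriction of $M$ to a subspace of its row space, and $\sigma(B)\subset[\sigma_q,\norm{\widehat R}_2]$. Passing from $X_0$ to $\widehat X$ changes each singular value by a factor between $(1+\zeta)^{-1}$ and $1+\zeta$. This gives the interval, and Lemma~\ref{lem:filter} gives the last claim.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:alg}}
\label{app:upper}

We first construct a matrix polynomial that suppresses the tail in most directions of the sketch. We then discard the other directions, and use those that remain to isolate one singular vector at a time.

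\begin{lemma}[Block residuals under a trace bound]
\label{lem:krylov}
Let $A\succeq0$, let $\lambda>\norm A_2$, let $Y$ have $b$ columns, and let $1\le h\le b$ and $J\ge1$. There is a polynomial $\pi(z)=\sum_{t=0}^Jz^tC_t$ with $C_t\in\R^{b\times b}$ and $\pi(\lambda)=I$ such that
\[
\sigma_h\Bigl(\sum_{t=0}^JA^tYC_t\Bigr)\le\frac{\norm Y_F}{\sqrt h}\left(\frac{\tr A}{hJ(\lambda-\norm A_2)}\right)^J.
\]
\end{lemma}

\begin{proof}
Let $\Pi_j$ project onto the span $\mathcal K_j$ of the columns of $Y,AY,\dots,A^{j-1}Y$, with $\Pi_0=0$. Put $E_j=\Pi_j-\Pi_{j-1}$ and $D_j=(\Pi_j(\lambda I-A)\Pi_j)^\dagger$. Then $\norm{D_j}_2\le1/(\lambda-\norm A_2)$. Define
\[
Y_0=Y,\qquad Y_j=Y_{j-1}-(\lambda I-A)D_jY_{j-1}.
\]
By induction, the columns of $Y_j$ lie in $\mathcal K_{j+1}$ and $\Pi_jY_j=0$. Since $E_{j+1}\Pi_j=0$ and $E_{j+1}A\Pi_{j-1}=0$, it follows that
\begin{equation}
Y_j=E_{j+1}Y_j=(E_{j+1}AE_j)D_jY_{j-1}.
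\label{eq:product}
\end{equation}
The projectors $E_j$ are mutually orthogonal, so
\begin{equation}
\sum_{j=1}^J\norm{E_{j+1}AE_j}_*\le\sum_{j=1}^J\norm{E_{j+1}A^{1/2}}_F\norm{A^{1/2}E_j}_F\le\frac12\sum_{j=1}^J\tr\bigl(A(E_j+E_{j+1})\bigr)\le\tr A.
\label{eq:trace}
\end{equation}

Let $m_h(B)$ be the geometric mean of the $h$ largest singular values of $B$, counting zeros. Horn's inequality \citep[Theorem~3.3.4]{hj} says that $m_h(BB')\le m_h(B)m_h(B')$. Also
\[
\sigma_h(B)\le m_h(B)\le\min\bigl(\norm B_2,\ \norm B_F/\sqrt h,\ \norm B_*/h\bigr).
\]
Applying $m_h$ to \eqref{eq:product} gives
\[
\sigma_h(Y_J)\le\frac{\norm Y_F}{\sqrt h}\prod_{j=1}^J\frac{\norm{E_{j+1}AE_j}_*}{h(\lambda-\norm A_2)}.
\]
By \eqref{eq:trace} and the arithmetic--geometric mean inequality, this is at most the claimed bound.

Finally, the columns of $\sum_{j\le J}D_jY_{j-1}$ lie in $\mathcal K_J$, so this matrix equals $\sum_{t<J}A^tYC_t'$ for some $C_t'$. The polynomial $\pi(z)=I-(\lambda-z)\sum_{t<J}z^tC_t'$ has $\pi(\lambda)=I$ and $\sum_tA^tYC_t=Y_J$.
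\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $q\le b$, both subspaces almost surely equal the range of $M$, and all claims hold. Assume $q>b$, and put $h=b/4$, $\theta=\rho/\kappa$, and $\lambda_j=\sigma_j^2$. The vectors $g_j=\Omega^\top v_j$ are independent standard Gaussians. Let $A=\operatorname{diag}(\lambda_j)_{j>2h}$, and let $Y$ have the rows $\sigma_jg_j^\top$ for $j>2h$. Since $k\le h$ and $h\ge2\kappa^2$,
\[
\tr A\le\rho^2,\qquad\norm A_2\le\rho^2/h\le\theta^2/2,\qquad\E\norm Y_F^2\le4h\rho^2.
\]
In particular, every index $i$ with $\sigma_i>\theta$ is at most $2h$. Fix such an $i$.

\emph{Step 1: suppressing the tail.}
For $P_{\mathrm{pow}}$, take $\pi(z)=(z/\lambda_i)^JI$ and $r=\kappa^2/h$. For $P_{\mathrm{Kry}}$, take $\pi$ from Lemma~\ref{lem:krylov} with $\lambda=\lambda_i$, and $r=2\kappa^2/(hJ)$. In both cases $\pi(\lambda_i)=I$ and the coefficients $C_t$ are functions of $Y$ alone; choosing $C_t'$ of least norm makes them measurable. The matrix $B=\sum_tA^tYC_t$ satisfies
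\[
\sigma_h(B)\le r^J\norm Y_F/\sqrt h,\qquad\text{so}\qquad\E\,\sigma_h(B)^2\le4\rho^2r^{2J}.
\]

\emph{Step 2: isolating $u_i$.}
For $c\in\R^b$, the vector $w=\sum_t(MM^\top)^tM\Omega C_tc$ lies in the range of $P$. Its coordinate along $u_j$ is $\sigma_jg_j^\top\pi(\lambda_j)c$. Let $\Pi$ project onto the subspace of $\R^b$ orthogonal to the $2h-1$ vectors $\pi(\lambda_j)^\top g_j$ with $j\le2h$, $j\ne i$, and to the $h-1$ leading right singular vectors of $B$. This subspace has dimension at least $h+2$ and is independent of $g_i$.

Take $c=\Pi g_i/\norm{\Pi g_i}^2$. Then $w-\sigma_iu_i$ has zero coordinates for $j\le2h$, and its other coordinates form the vector $Bc$. Therefore
\[
\sigma_i\norm{(I-P)u_i}\le\norm{Bc}\le\sigma_h(B)/\norm{\Pi g_i}.
\]
Given all $g_j$ with $j\ne i$, the variable $\norm{\Pi g_i}^2$ is chi-squared with at least $h+2$ degrees of freedom. Its reciprocal has mean at most $1/h$. Hence $\E\,\sigma_i^2\norm{(I-P)u_i}^2\le4\rho^2r^{2J}/h$. Summing over at most $2h$ indices and dividing by $\theta^2$ gives $\E\eta^2\le8\kappa^2r^{2J}$.

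\emph{Step 3: the scale.}
By Pythagoras and the Eckart--Young theorem, $\hat\rho$ is the least value of $\norm{M-N}_F$ over matrices $N=PN$ of rank at most $k$. So $\hat\rho\ge\norm{R_k}_F$. With $\Omega_1=V_k^\top\Omega$, one admissible choice for both projectors is
\[
N=(MM^\top)^JM\Omega\Omega_1^\dagger\Sigma_k^{-2J}V_k^\top=U_k\Sigma_kV_k^\top+(R_kR_k^\top)^JR_k\Omega\Omega_1^\dagger\Sigma_k^{-2J}V_k^\top.
\]
Since $R_kV_k=0$ and $\sigma_{k+1}\le\sigma_k$, this gives $\hat\rho^2\le\norm{R_k}_F^2+\norm{R_k\Omega\Omega_1^\dagger}_F^2$. The matrices $R_k\Omega$ and $\Omega_1$ are independent, and $\E\norm{\Omega_1^\dagger}_F^2=k/(b-k-1)$ \citep[Proposition~10.2]{hmt}. So the last term has mean $\norm{R_k}_F^2\,k/(b-k-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Take $\rho=\norm{R_k}_F$. As $\hat\rho\ge\rho$, we have $\eta(P,\hat\rho/\kappa)\le\eta(P,\rho/\kappa)$. By Markov's inequality, the latter exceeds $\varepsilon/3$ with probability at most $72\delta/81$. Markov's inequality for $\hat\rho^2-\rho^2$ shows that $\hat\rho>2\rho$ with probability at most $k/(3(b-k-1))\le k/b$. Outside these two events, Theorem~\ref{thm:main} applies, with $\sigma_q/\theta\ge\kappa\alpha_k\ell/2$ and $(1-\sqrt2\,\eta)/\gamma\ge1-\varepsilon$.
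\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The hard matrix has exactly one positive eigenvalue. We show that any correction which reduces the norm and keeps the polar factor reveals the corresponding eigenvector. We then limit how much one pass can improve an approximation to that vector.

Three standard facts are used. Facts (a) and (b) are from \citet[Theorems~II.11 and~II.13]{ds}, and (c) is from \citet[Corollary~1]{yws}.
\begin{enumerate}
\item[(a)] If $W\in\R^{D\times D}$ is standard Gaussian and $G=(W+W^\top)/\sqrt{2D}$, then $\norm G_2\le3$ except with probability $2e^{-D/4}$.
\item[(b)] A standard Gaussian $r\times c$ matrix with $r\ge c$ has least singular value at least $\sqrt r-\sqrt c-t$, except with probability $e^{-t^2/2}$.
\item[(c)] Let $H,\widetilde H$ be symmetric, and let the two largest eigenvalues of $H$ differ by at least $\delta>0$. Their unit top eigenvectors, suitably signed, are at distance at most $2^{3/2}\norm{H-\widetilde H}_2/\delta$.
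\end{enumerate}

\emph{Step 1: the instance.}
Let $N=bT+1$ and $D=100N$. With $G$ as in (a), set
\[
s=\frac{850\sqrt N}{\kappa},\qquad A=s\,e_1e_1^\top+G,\qquad M=\frac{A-4I}{7\sqrt D},\qquad\vartheta=\frac2\kappa.
\]
Note that $\sqrt N\ge\kappa$. Let $(\lambda,u)$ be the top eigenpair of $A$. Suppose $\norm G_2\le3$. Then $|\lambda-s|\le3$, and the other eigenvalues of $A$ lie in $[-3,3]$. So $M$ has one eigenvalue $\mu\ge(s-7)/(70\sqrt N)\ge6\vartheta$, and all others lie in $[-D^{-1/2},0)$. Thus $M$ is nonsingular, $\norm{R_1}_F\le1$, and
\[
O:=\polar(M)=2uu^\top-I.
\]

\emph{Step 2: the correction reveals $u$.}
Let $(z_1,z_2)$ be a unit top eigenvector of the dilation $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, and put $v=z_1+z_2$. This vector is a function of the output. We claim that, if $\norm G_2\le3$ and $\norm{M-Z}_2\le\vartheta$, then
\begin{equation}
\operatorname{dist}(u,\spn v)\le\varepsilon:=\norm{\polar(M-Z)-O}_2.
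\label{eq:reveal}
\end{equation}

Write $M-Z=\polar(M-Z)H$ with $0\preceq H\preceq\vartheta I$, and let $S=OM-H$. Then $S$ is symmetric and $\norm{Z-OS}_2\le\varepsilon\vartheta$. Since $0\preceq OM-\mu uu^\top\preceq\vartheta I$, we have $\norm{S-\mu uu^\top}_2\le\vartheta$. So $S$ has a top eigenvalue of at least $\mu-\vartheta\ge5\vartheta$, and its other eigenvalues have modulus at most $\vartheta$. Its unit top eigenvector $y$ satisfies $\mu(u^\top y)^2+\vartheta\ge\mu-\vartheta$, whence $(u^\top y)^2\ge2/3$.

The dilation of $OS$ has top eigenvector $(Oy,y)/\sqrt2$ and a gap of at least $4\vartheta$. By (c), this eigenvector lies within $\varepsilon/\sqrt2$ of $\pm(z_1,z_2)$. Add the two halves of each vector and use $Oy+y=2(u^\top y)u$. This gives $\norm{\pm v-\sqrt2\,(u^\top y)u}\le\varepsilon$. As $\sqrt2\,|u^\top y|\ge1$, \eqref{eq:reveal} follows.

\emph{Step 3: the unexplored block.}
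Condition on the seed of the method. Because $M$ is symmetric and $s,e_1$ are fixed, a pass is equivalent to a product with $G$. Let $\mathcal V_t$ be the span of the vectors queried in the first $t$ passes, with $\mathcal V_0=\{0\}$ and $\mathcal V_{T+1}=\mathcal V_T+\spn v$. Let $P_t$ project onto $\mathcal V_t^\perp$. For $0\le t\le T$, put
\[
G_t=P_tGP_t,\qquad\mathcal W_t=P_t(\spn e_1+G\mathcal V_t),
\]
and let $P_t'$ project onto $(\mathcal V_{t+1}+\mathcal W_t)^\perp$. Both $\mathcal V_{t+1}$ and $\mathcal W_t$ have dimension at most $N$, and both are determined by the first $t$ answers.

Given those answers, $G_t$ is a symmetric Gaussian matrix on $\mathcal V_t^\perp$ with the same entry distributions as $G$. This follows by induction on $t$. The law is invariant under an orthogonal change of basis. In a basis adapted to the next query, the answer reveals only entries that are independent of the remaining diagonal block.

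Now $\mathcal W_t$ and the range of $P_t'$ are orthogonal subspaces of $\mathcal V_t^\perp$. So the restriction of $P_t'G_t$ to $\mathcal W_t$ is an off-diagonal block. It has independent $N(0,1/D)$ entries, at least $98N$ rows, and at most $N$ columns. By (b) with deviation $3\sqrt N$, except with probability $e^{-9N/2}$,
\begin{equation}
\norm{P_t'G_tx}\ge\tfrac12\norm x\qquad\text{for all }x\in\mathcal W_t.
\label{eq:expand}
\end{equation}
Let $\mathcal E$ be the event that $\norm G_2\le3$ and \eqref{eq:expand} holds for all $0\le t\le T$. Its complement has probability at most $Ne^{-9N/2}+2e^{-25N}\le e^{-bT}$.

\emph{Step 4: the progress of one pass.}
Work on $\mathcal E$, and put $w_t=P_tu$. Applying $P_t$ to $\lambda u=Au$ gives
\[
\lambda w_t=G_tw_t+x_t,\qquad x_t:=P_t\bigl(s(e_1^\top u)e_1+G(I-P_t)u\bigr)\in\mathcal W_t.
\]
In particular $\norm{x_t}\ge(\lambda-3)\norm{w_t}$. We have $P_t'x_t=0$ and $P_t'w_{t+1}=P_t'w_t$. Using the displayed relation twice,
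\[
\lambda^2P_t'w_{t+1}=\lambda P_t'G_tw_t=P_t'G_tx_t+P_t'G_t^2w_t.
\]
Inequality \eqref{eq:expand} holds for all vectors of $\mathcal W_t$, so it applies to $x_t$. Since $\lambda\ge42$,
\[
\lambda^2\norm{w_{t+1}}\ge\Bigl(\frac{\lambda-3}{2}-9\Bigr)\norm{w_t}\ge\frac\lambda4\norm{w_t}.
\]
Finally, $\norm{w_0}=1$ and $4\lambda\le3412\sqrt N/\kappa\le5000\sqrt{bT}/\kappa$. Therefore
\[
\operatorname{dist}(u,\spn v)\ge\norm{w_{T+1}}\ge(4\lambda)^{-(T+1)}\ge\Bigl(\frac{\kappa}{5000\sqrt{bT}}\Bigr)^{T+1}.
\]
Together with \eqref{eq:reveal}, this proves the theorem. \qed

\end{document}
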